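\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\db}{\bar\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\hn}[1]{\|#1\|_{\mathcal H}}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\LARGE\bf Optimal Multi-Step Uncertainty Bounds in Reproducing Kernel Hilbert Spaces: Exact Complexity and the Reach of Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider bounding the future states of a system whose dynamics contain an unknown function of bounded norm in a reproducing kernel Hilbert space, observed through samples with bounded noise. The tightest one-step bound is known to be the value of a convex program. We determine the cost of the tightest multi-step bound. For Mat\'ern kernels of smoothness $\nu>1$ and for the squared-exponential kernel, it can be computed up to a disturbance $\eps$ in time polynomial in the horizon and exponential in the metric entropy of the norm ball. Under the Exponential Time Hypothesis this is optimal up to a constant in the exponent, in every dimension $n\ge2$ and for one fixed plant. We then locate the limit of efficient methods. If the uncertainty has size $W$, a single convex program attains $\eps=O(W^{2-1/\nu})$ for Mat\'ern kernels, and every larger exponent is NP-hard to attain. For the squared-exponential kernel the critical exponent is $2$.
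\end{abstract}

\section{Introduction}

We study how uncertainty about an unknown function spreads through a dynamical system that evaluates this function at every time step. The function lies in a ball of a reproducing kernel Hilbert space (RKHS), and finitely many samples with bounded errors are available. Scharnhorst, Maddalena, Jiang and Jones \cite{source} proved that the largest value it can take at one point is the optimum of a quadratically constrained linear program (QCLP). Optimal bounds are now also known for other noise models and for several outputs \cite{lahr1,lahr2}. In these results the evaluation point is given. Along a trajectory, each evaluation point depends on earlier values of the same function. Extending the theory to this situation is the first open direction listed in \cite{source}.

Existing multi-step methods give up either tightness or efficiency. Sequential schemes apply a one-step bound to the set obtained at the previous step \cite{koller}. They allow the function to change over time, which can be very conservative. Learning one model for each prediction length \cite{kpc} avoids propagation, but the input dimension then grows with the horizon. Correlations between time steps are retained by the Gaussian process (GP) simulation methods of \cite{hewing}. Prajapat et al.\ \cite{prajapat} made GP sampling rigorous to any accuracy, with a number of sampled models that is superpolynomial in the inverse accuracy. One would like to know whether a better formulation can remove this cost.

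Robust analysis is often NP-hard when the dimension or the structure of the uncertainty is part of the input \cite{poljak,blondel}. So is the evaluation of Markov decision processes with coupled uncertainty \cite{wiesemann}. Those results do not decide our question, in which the dimension, the plant and the kernel are fixed. Indeed, gridding the state space solves the problem in polynomial time if the function is known, and also if it may change at every step.

\textbf{Contributions:} Our main result is that the logarithm of the time needed for optimal multi-step bounds has the order of the metric entropy of the RKHS ball (Theorem~\ref{thm:main}). We prove this up to constants for the Mat\'ern and squared-exponential (SE) kernels. The exponent is also identified for every smooth kernel with polynomial entropy (Theorem~\ref{thm:general}). Next, we show that one QCLP is accurate to order $W^{2-1/\nu}$ when the uncertainty has size $W$ (Theorem~\ref{thm:convex}), and that no polynomial-time method has a better order (Theorem~\ref{thm:limit}). The lower bounds rest on standard complexity hypotheses, named in each statement. To our knowledge they are the first computational lower bounds for this problem.

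\textbf{Relevance for automatic control:} Checking that a planned input sequence respects state constraints for all models consistent with the data is the basic step of robust learning-based predictive control. When the true uncertainty tube is thin, our results show that this step is essentially convex and remove the first-order conservatism of sequential propagation. In general, a valid method that is substantially faster than enumerating models must sometimes report uncertainty of constant size although the true final set is as small as the noise.

\textbf{Notation:} $|\cdot|$ is the maximum norm on $\mathbb R^n$, $x^{(j)}$ is the $j$-th coordinate of $x$, and $\mathbf e_j$ is the $j$-th unit vector. Constants, including those in $O(\cdot)$ and $\asymp$, may depend on the dimension, the kernel, the norm bound and the plant. They never depend on the data or the horizon.

\section{Preliminary: Kernels and their entropy}

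Let $\Omega=[0,1]^n$, and let $\Hs$ be the RKHS of a kernel $k$ on $\Omega$. We fix $\Gamma>0$ and put $\mathcal B=\{f\in\Hs:\hn f\le\Gamma\}$. Except in Theorem~\ref{thm:general}, $k$ is one of the following, with fixed rational parameters and $k(x,x)=1$.

For the \emph{Mat\'ern kernel} of smoothness $\nu>1$, the space $\Hs$ is the restriction to $\Omega$ of the Sobolev space $H^s(\mathbb R^n)$, $s=\nu+n/2$, with an equivalent norm \cite{wendland}. For the \emph{SE kernel} $\exp(-\|x-x'\|_2^2/2\ell^2)$, the functions
\begin{equation}\label{eq:onb}
e^{-\|x\|_2^2/2\ell^2}\,\frac{x^\mu}{\ell^{\|\mu\|_1}\sqrt{\mu!}},\qquad \mu\in\mathbb N_0^n,
\end{equation}
form an orthonormal basis \cite{shs}. This space embeds in every Sobolev space, so in the SE case $\nu$ denotes any fixed number above $1$. Throughout,
\[
\alpha=1-1/\nu .
\]

The metric entropy of $\mathcal B$ is the logarithm of the number of uniform balls of radius $\eps$ needed to cover it. For small $\eps$ its order is \cite{birman,kuhn}
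\begin{equation}\label{eq:entropy}
E(\eps)=\begin{cases}
\eps^{-n/(\nu+n/2)} & \text{(Mat\'ern)},\\[3pt]
\dfrac{(\log 1/\eps)^{n+1}}{(\log\log 1/\eps)^{n}} & \text{(SE)}.
\end{cases}
\end{equation}
We need three facts of a classical nature. Proofs are given in Appendix~\ref{app:lemmas}.

\begin{lemma}{\normalfont\textbf{(Small functions are flat):}}\label{lem:flat}
Let $\hn g\le2\Gamma$. Then $\nabla g$ is bounded and $\alpha$-H\"older, with constants $O(1)$. If $|g|\le W\le1$ on a cube in $\Omega$ of side at least $W^{1/\nu}$, then $|\nabla g|=O(W^\alpha)$ on that cube.
\end{lemma}

\begin{lemma}{\normalfont\textbf{(Explicit nets):}}\label{lem:net}
There is a family of $2^{O(E(\eta))}$ functions that approximates every $f\in\mathcal B$ uniformly within $\eta$. It can be listed, and its members evaluated, in time $\poly(1/\eta)$ per member.
\end{lemma}

\begin{lemma}{\normalfont\textbf{(Prescribing values):}}\label{lem:store}
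(a) Let $k$ be Mat\'ern and fix $\psi\in C_c^\infty((-1,1)^n)$. If $\rho\le1$, the points $c_1,\dots,c_m$ are at least $2\rho$ apart, and $|a_i|\le a$, then
\[
\Big\|\sum_i a_i\psi\big((\cdot-c_i)/\rho\big)\Big\|_{\Hs}=O(a\sqrt m\,\rho^{-\nu}).
\]
(b) Let $k$ be SE. Fix a cube in $\Omega$ and a point $c^\circ$ outside it. Any values in $[-a,a]$ on an equispaced grid of $q^n$ nodes in the cube, $q\ge2$, are taken by some $g$ with $g(c^\circ)=0$ and $\sup|g|\le\hn g\le a\,e^{O(q\log q)}$.
\end{lemma}

The \emph{Exponential Time Hypothesis} (ETH) \cite{ipz} states that for some $c>0$ no algorithm decides 3-SAT with $V$ variables in time $O(2^{cV})$. Its non-uniform version says the same of circuit size. Max-Cut on multigraphs with at most $m$ vertices and $m$ edges is NP-hard, and under ETH it cannot be solved in time $2^{o(m)}$. This follows from the sparsification lemma of \cite{ipz} and the linear-size reductions in \cite[Ch.~9]{papa}.

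\section{Optimal multi-step bounds}

We are given samples $(z_i,y_i)\in\Omega\times\mathbb R$, $i=1,\dots,N$, of an unknown $f^\star$. As in \cite{source}, an input location may be repeated.

\begin{assumption}
$\hn{f^\star}\le\Gamma$ and $|y_i-f^\star(z_i)|\le\db$ for all $i$, with $\db$ known.
\end{assumption}

The system is
\begin{equation}\label{eq:plant}
x_{t+1}=h(x_t,u_t)+b\,f(x_t)+w_t,\qquad 0\le t<T,
\end{equation}
where $x_0\in\Omega$ and the inputs $u_t$ are given. The real trajectory has $f=f^\star$ and $w_t=0$. The disturbance $w_t$ only serves to measure accuracy. Dependence of $f$ on the input is covered by appending the input to the state.

\begin{assumption}
The plant $(h,b)$ is fixed and known. The map $h$ can be evaluated in polynomial time, and its first and second derivatives in $x$ are bounded on $\Omega$, uniformly in $u$.
\end{assumption}

For $\eps\ge0$, define
\[
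\Fs_\eps=\{f\in\mathcal B:\ |f(z_i)-y_i|\le\db+\eps\ \text{ for all } i\}.
\]
Let $\Rs_t^\eps$ be the set of states $x_t$ that \eqref{eq:plant} produces with a single $f\in\Fs_\eps$, disturbances of norm at most $\eps$, and $x_0,\dots,x_{t-1}\in\Omega$. For a direction $v$ with $\|v\|_1=1$, consider the problem $\mathds P0$
\begin{equation}
\U_T^\eps=\sup\{v^\top x:\ x\in\Rs_T^\eps\}.
\end{equation}
Then $\U_T^0$ is the tightest bound that our knowledge permits. For $T=1$, computing it is the problem solved in \cite{source}. We call a number $U$ an \emph{$\eps$-optimal bound} if
\begin{equation}\label{eq:opt}
\U_T^0\le U\le\U_T^\eps .
\end{equation}
Such a bound is always valid, and its conservatism is explained by perturbations of size $\eps$. This notion of error is customary in verification \cite{asarin,gao}. It ensures that sensitivity to rounding is not by itself a source of difficulty.

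An instance consists of the data, $\db$, $x_0$, the inputs, $v$ and a small $\eps>0$, all rational. Its \emph{size} $S$ is its bit length plus $1/\eps$. Thus ``polynomial time'' permits any power of $N$, $T$ and $1/\eps$.

\begin{theorem}{\normalfont\textbf{(Exact complexity):}}\label{thm:main}
Let $k$ be a Mat\'ern kernel with $\nu>1$ or the SE kernel.

(i) For every plant, a deterministic algorithm computes sets $\Rs_t^0\subset\widehat\Rs_t\subset\Rs_t^\eps$, $t\le T$, and hence an $\eps$-optimal bound, in time $\poly(S)\,2^{O(E(\eps))}$.

(ii) Let $n\ge2$ and assume ETH. There are $c>0$ and a plant
\begin{equation}\label{eq:hard}
x_{t+1}=h(x_t)+u_t+\mathbf e_1f(x_t)+w_t,\qquad h\in C^\infty,
\end{equation}
for which no algorithm computes $\eps$-optimal bounds in time $\poly(S)\,2^{cE(\eps)}$. In that time one cannot even distinguish, for a given point $x^\circ$, between
\[
\Rs_T^\eps\subset\{|x-x^\circ|\le3\db\}\quad\text{and}\quad \U_T^0\ge v^\top x^\circ+\tfrac1{200}.
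\]
This holds for data that are zero on a grid, with $\db=O(\eps)$ in the Mat\'ern case and $\db=O(\sqrt\eps)$ in the SE case.
\end{theorem}

Part (ii) is derived in Appendix~\ref{app:main}. The idea is that a fixed unknown function acts as a read-only memory, since two visits to one location return the same value. Dense noisy data still leave room for $E(\eps)$ bits, up to a constant factor. The inputs choose which bit is read, and two state coordinates suffice to check a Boolean formula on these bits in spite of the disturbances.

\begin{proof}[Proof of (i)]
Let $\eta$ be a small constant multiple of $\eps$. Divide $\Omega$ into $O(\eta^{-n})$ cubic cells of side at most $\eta$, with set of centers $Z$. For each $\varphi$ in the net of Lemma~\ref{lem:net}, compute within $\eta$ the minimum over $f\in\mathcal B$ of
\begin{equation}\label{eq:test}
\max\Big\{\max_i|f(z_i)-y_i|-\db,\ \max_{z\in Z}|f(z)-\varphi(z)|\Big\}.
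\end{equation}
This function is convex and $1$-Lipschitz on $\Hs$. The projected subgradient method therefore needs $O(\eta^{-2})$ steps, and its iterates are combinations of kernel sections. Keep $\varphi$ if the computed value is at most $2\eta$. Every $f\in\Fs_0$ is then within $\eta$ of a kept $\varphi$. Conversely, every kept $\varphi$ is within $3\eta$ on $Z$ of some $f_\varphi\in\Fs_{3\eta}$.

By Lemma~\ref{lem:flat} there is a constant $K_1$ such that
\begin{equation}\label{eq:cell}
|h(x,u)+bf(x)-h(z,u)-b\varphi(z)|\le K_1\eta
\end{equation}
whenever $f\in\mathcal B$, $x$ lies in the cell of $z$, and $|f(z)-\varphi(z)|\le3\eta$. Rounding errors are absorbed in $K_1$. For a kept $\varphi$, put $X_0=\{x_0\}$. Let $X_{t+1}$ be the union of the cubes of radius $K_1\eta$ around $h(z,u_t)+b\varphi(z)$, over all $z$ whose cell meets $X_t$.

By \eqref{eq:cell} and induction, $X_t$ contains the undisturbed state of every $f\in\mathcal B$ within $\eta$ of $\varphi$. For the same reason, every point of $X_t$ is reached under $f_\varphi$ with disturbances at most $2K_1\eta\le\eps$. Take $\widehat\Rs_t$ to be the union of the sets $X_t$ over all kept $\varphi$. The work for each $\varphi$ is $\poly(S)$.
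\end{proof}

The link with entropy is not special to these two families. The next result is proved in Appendix~\ref{app:general}.

\begin{theorem}{\normalfont\textbf{(Arbitrary smooth kernels):}}\label{thm:general}
Let $k$ be any kernel whose RKHS embeds continuously in $C^{1,\alpha_0}(\Omega)$ for some $\alpha_0>0$. Suppose that $\mathcal B$ has entropy $\eps^{-\kappa+o(1)}$ with $\kappa>0$. Allow algorithms an advice tape that depends only on $k$ and $\eps$. Then $\eps$-optimal bounds can be computed in time $\poly(S)\exp(\eps^{-\kappa+o(1)})$. If $n\ge2$ and non-uniform ETH holds, there is a plant \eqref{eq:hard} for which $\kappa$ cannot be replaced by any $\kappa'<\kappa$.
\end{theorem}

\begin{remark}\textbf{(On fully unknown dynamics):}
Several unknown components are handled in part (i) by a product of nets. For Mat\'ern kernels, part (ii) does not need a known nonlinearity. The components of $h$ belong to $\Hs$, so for large enough $\Gamma$ we may regard \eqref{eq:hard} as $x_{t+1}=F(x_t)+u_t$ with all of $F$ unknown. On a grid of spacing $\eps$, give the first component the outputs $h^{(1)}(z)$, and every other component the two outputs $h^{(j)}(z)\pm\db$. The latter components are then fixed up to $O(\eps)$, which only changes the constant in the disturbance level.
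\end{remark}

\section{Efficient computation and its limit}

The hard instances of Theorem~\ref{thm:main} spread over a set of constant size at intermediate times. We now ask what is possible when the uncertainty stays small. For $W\le1$, call an instance \emph{$W$-thin} if
\begin{itemize}
\item any two members of $\Fs_\eps$ differ by at most $W$ on $\Omega$;
\item each $\Rs_t^\eps$, $t\le T$, lies in $\Omega$ and has diameter at most $W$.
\end{itemize}
The first condition bounds the one-step envelope of \cite{source}. The second concerns the true reachable sets, which can be much smaller than those of sequential propagation.

\subsection{A convex program}

We combine conservative linearization \cite{althoff} with the QCLP of \cite{source}, using one function for all time steps. A stochastic counterpart of this coupling appears in \cite{hewing}. Choose any $\bar f\in\Fs_\eps$ and let $\bar x_t$ be its trajectory. Let $A_t$ be the Jacobian of $h(\cdot,u_t)+b\bar f$ at $\bar x_t$. Put
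\[
\lambda_T=v,\qquad \lambda_t=A_t^\top\lambda_{t+1},\qquad \omega_t=\lambda_{t+1}^\top b .
\]
Problem $\mathds P1$ is
\begin{equation}\label{eq:P1}
\begin{aligned}
\mathrm C_T={}&v^\top\bar x_T+\frac\eps4\sum_{t=1}^T\|\lambda_t\|_1\\
&+\max_{f\in\Fs_0}\ \sum_{t<T}\omega_t\big(f(\bar x_t)-\bar f(\bar x_t)\big).
\end{aligned}
\end{equation}
Projecting $f$ onto the span of the kernel sections at the points $z_i$ and $\bar x_t$ preserves all values involved and does not increase the norm. Hence $\mathds P1$ is a QCLP in $N+T$ variables.

\begin{theorem}{\normalfont\textbf{(Accuracy of one convex program):}}\label{thm:convex}
There is a constant $K_2$ such that $\mathrm C_T$ is an $\eps$-optimal bound for every $W$-thin instance with $\eps\ge K_2W^{2-1/\nu}$. On these instances an $\eps$-optimal bound can be computed in time $\poly(S)$. For the SE kernel this holds with every exponent below $2$.
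\end{theorem}

\begin{proof}
Let $f\in\Fs_\eps$ and $x=\bar x_t+e\in\Omega$ with $|e|\le W$. By Lemma~\ref{lem:flat}, the Taylor remainder of $h+b\bar f$ is $O(W^{1+\alpha})$. The same lemma shows that $f-\bar f$ has gradient $O(W^\alpha)$. For $K_2$ large, it follows that
\begin{equation}\label{eq:rem}
\begin{aligned}
\big|h(x,u_t)+bf(x)-\bar x_{t+1}&-A_te\\
{}-b(f-\bar f)(\bar x_t)\big|&\le\eps/4 .
\end{aligned}
\end{equation}
This remains true if rounding errors in $\bar x_{t+1}$ and $A_t$ contribute up to $\eps/8$. Consider the linear system
\begin{equation}\label{eq:lin}
e_{t+1}=A_te_t+b(f-\bar f)(\bar x_t)+w_t',\quad |w'_t|\le\eps/4,
\end{equation}
with $e_0=0$. The number $\mathrm C_T$ is the maximum of $v^\top(\bar x_T+e_T)$ over its solutions with $f\in\Fs_0$.

An undisturbed trajectory of \eqref{eq:plant} with $f\in\Fs_0$ stays within $W$ of $\bar x_t$, by thinness. Its deviation therefore solves \eqref{eq:lin}, and $\U_T^0\le\mathrm C_T$.

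Conversely, let $e_t$ solve \eqref{eq:lin} with $f\in\Fs_\eps$. Suppose that $\bar x+e$ solves \eqref{eq:plant} up to time $t$ with disturbances at most $\eps/2$. Then thinness makes \eqref{eq:rem} applicable, and the claim extends to time $t+1$. A further $\eps/2$ can be added to the last disturbance. Thus $\mathrm C_T\le\U_T^\eps-\eps/2$, even if $\Fs_0$ is replaced by $\Fs_\eps$ in \eqref{eq:P1}.

It is therefore enough to solve $\mathds P1$ from above, with tolerance $\eps$ in the data constraints and $\eps/2$ in the value. Varying $w'$ in the previous paragraph gives $\frac\eps2\sum_{t\ge1}\|\lambda_t\|_1\le W$, so the objective is $O(1/\eps)$-Lipschitz on $\Hs$. Bisection on the value and the subgradient method, as in \eqref{eq:test}, then take polynomial time. The subgradient method also provides $\bar f$.
\end{proof}

\begin{remark}\textbf{(On checking thinness):}
The second thinness condition need not be known in advance. The extent of the solutions of \eqref{eq:lin} in each coordinate is found by $2nT$ programs of the form \eqref{eq:P1}. If they all satisfy $|e_t|\le W$ and $\bar x_t+e_t\in\Omega$, then \eqref{eq:rem} and induction give \eqref{eq:opt} for $\mathrm C_T$.
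\end{remark}

\subsection{No efficient method has a better order}

Higher-order expansions or stronger relaxations might seem able to raise the exponent in Theorem~\ref{thm:convex}. The following theorem, proved in Appendix~\ref{app:limit}, shows that they cannot do so in polynomial time.

\begin{theorem}{\normalfont\textbf{(Sharp threshold):}}\label{thm:limit}
Fix $\gamma>0$.

(i) Let $k$ be Mat\'ern with $\nu>1$, and let $n\ge1$. Computing $\eps$-optimal bounds for $W$-thin instances with $\eps\ge W^{2-1/\nu+\gamma}$ is NP-hard, already for
\begin{equation}\label{eq:flip}
x_{t+1}=-x_t+u_t+\mathbf e_1f(x_t)+w_t .
\end{equation}

(ii) Let $k$ be SE, let $n\ge2$ and assume ETH. For some plant \eqref{eq:hard}, no polynomial-time algorithm computes $\eps$-optimal bounds for all $W$-thin instances with $\eps\ge W^{2+\gamma}$.
\end{theorem}

\section{On the connections with Gaussian process sampling}

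The method of \cite{prajapat} draws GP samples until, with high probability, one of them is uniformly $\eps$-close to the ground truth. It then propagates a tube around each sample. Its noise model and its probabilistic guarantee differ from ours, but the numbers of models can be compared.

The number of GP draws is exponential in the small-ball exponent of the process. For Mat\'ern kernels this exponent has order $\eps^{-n/\nu}$, which exceeds the entropy \eqref{eq:entropy}; see \cite{kuelbs} for the general relation between the two. For $n=2$ and $\nu=3/2$, the logarithm of the number of models has order $\eps^{-4/3}$ for sampling and $\eps^{-4/5}$ in Theorem~\ref{thm:main}(i). By part (ii), the latter order cannot be improved by any method that achieves \eqref{eq:opt}, whether or not it enumerates models. The reduction is deterministic, so it also excludes randomized methods under the randomized form of ETH.

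\section{An example}

The following case can be computed by hand. Take $n=1$, a Mat\'ern kernel, and \eqref{eq:flip} with $u_t=1$, $x_0=1/2$ and $v=1$. Let $\db$ be small, $W=8\db$ and $\eps=K_2W^{1+\alpha}$. Let the data be zero on a grid so fine that $|f|\le2\db$ for all $f\in\Fs_\eps$. Choose $\bar f=0$ and an even horizon $T\le\db/\eps$.

By \eqref{eq:rem} and induction, all disturbed trajectories satisfy $|x_t-\frac12|\le|f(\frac12)|+\frac54t\eps\le4\db$. The instance is thus $W$-thin. The weights $\omega_t$ alternate in sign and multiply the same value $f(\frac12)$, so they cancel:
\[
\mathrm C_T=\tfrac12+T\eps/4=\tfrac12+O(T\db^{\,2-1/\nu}).
\]
The constant functions $\pm\db$ belong to $\Fs_0$, and sequential propagation may alternate between them. Even with optimal one-step bounds, it therefore returns at least $\frac12+T\db$.

\section{Final remarks and future directions}

Optimal multi-step bounds have a cost exponential in the entropy of the RKHS ball. For small uncertainty, one convex program reaches the best exponent of accuracy available in polynomial time.

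The lower bounds concern worst-case input sequences whose length grows with $1/\eps$, and they do not cover plants with a fixed contraction rate. We have also not determined the exact complexity for $n=1$ or for $\nu\le1$. These cases are natural next questions, as is the treatment of errors in the sample locations $z_i$.

\appendices

\section{Proofs of the preliminary lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Extend $g$ to $H^s(\mathbb R^n)$ with norm $O(1)$. The first claim is the Sobolev embedding, since $1+\alpha<\nu$.

For the second, let $\rho=W^{1/\nu}/2$. Each point $x$ of the cube is a vertex of a subcube $x+\rho Q$, where $Q$ is one of the $2^n$ unit cubes with vertex $0$. Fix $\psi\in C_c^\infty(Q)$ with integral one and vanishing moments of orders $1,\dots,\lceil\nu\rceil$. Integration by parts gives $\int\psi(y)\nabla g(x+\rho y)\,dy=O(W/\rho)$. By Fourier inversion and Cauchy--Schwarz, this average differs from $\nabla g(x)$ by at most a constant times
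\[
\Big(\int|\xi|^{2-2s}\min(1,\rho|\xi|)^{2\nu}\,d\xi\Big)^{1/2}=O(\rho^{\nu-1}).
\]
Both terms are $O(W^\alpha)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
It suffices to achieve error $O(\eta)$. In the Mat\'ern case we quantize wavelet coefficients, in the spirit of \cite{birman,birge}. Expand an extension of $f$ in sufficiently regular compactly supported wavelets \cite{meyer}, normalized in the supremum norm. At level $j\ge0$, a number $D_j\asymp2^{jn}$ of them meet $\Omega$. They have bounded overlap, and their squared coefficients sum to $O(2^{-2j\nu})$.

Choose $J$ with $2^{-Js}\asymp\eta$. Round the coefficients of level $j$ toward zero, to multiples of $\eta(1+|j-J|)^{-2}$. The uniform error is $O(\eta)$. The resulting integer vector has $\ell_1$ norm at most its squared $\ell_2$ norm, hence at most
\[
R_j\asymp2^{Jn}\,2^{-2\nu(j-J)}(1+|j-J|)^4 .
\]
It vanishes once $R_j<1$, so only $O(J)$ levels occur.

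For integer $R$, the number of vectors in $\mathbb Z^D$ with $\ell_1$ norm at most $R$ is at most $2^{\min(D,R)}\binom{D+R}{D}$. The logarithm of this number is $O(D_j(1+J-j))$ for $j\le J$, and $O(R_j(1+j-J))$ for $j>J$. These terms sum to $O(2^{Jn})=O(E(\eta))$. List all such vectors.

In the SE case, let $L=\log(1/\eta)$. The functions \eqref{eq:onb} are bounded by one. The squares of those with $\|\mu\|_1>q$ sum to at most $\sum_{j>q}(n/\ell^2)^j/j!$ on $\Omega$. This is below $\eta^2$ for some $q=O(L/\log L)$. Discard these terms, and round the remaining coefficients to multiples of $\eta/(q+1)^n$. There are $2^{O(q^nL)}$ possible results.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:store}]
(a) The supports are disjoint. For each integer $j\ge0$, the $H^j$ norm of the sum is therefore $O(a\sqrt m\,\rho^{n/2-j})$. Interpolate between $j=0$ and $j=\lceil s\rceil$.

(b) Let $l$ be an affine function that vanishes at $c^\circ$ and is at least $1$ on the cube. Take $g=e^{-\|x\|_2^2/2\ell^2}\,l(x)P(x)$, where $P$ is the tensor Lagrange polynomial that gives $g$ the required values. Each Lagrange basis polynomial is a product of fewer than $nq$ affine factors with coefficients $O(q)$. So the coefficients of $lP$ are at most $a\,e^{O(q\log q)}$, and its degree is at most $nq$. The norm bound follows from \eqref{eq:onb}.
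\end{proof}

\section{Derivations of the lower bounds}

In each construction we fix points $\bar x_0,\dots,\bar x_T$, called \emph{stations}, and apply the inputs $u_t=\bar x_{t+1}-h(\bar x_t)$. The deviation $e_t=x_t-\bar x_t$ then obeys
\begin{equation}\label{eq:dev}
e_{t+1}=h(\bar x_t+e_t)-h(\bar x_t)+\mathbf e_1f(x_t)+w_t .
\end{equation}
All datasets below are consistent with $f^\star=0$.

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{app:main}

Multiply the states, the values of $f$, $\db$ and $\eps$ by $100$, so that $\Omega=[0,100]^n$. This changes only constants. Extracting stored digits with an expanding map is a familiar device in simulations of computation by dynamical systems \cite{moore}.

\emph{Step 1: the plant.} Let $\Lambda(r)=\sin4\pi r$. Choose smooth, efficiently computable $\theta,\Theta:\mathbb R\to[0,1]$ with
\begin{align*}
\theta&=0\text{ on }(-\infty,\tfrac18], & \theta&=1\text{ on }[\tfrac38,\infty),\\
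\Theta&=0\text{ on }(-\infty,\tfrac{17}{16}], & \Theta&=1\text{ on }[\tfrac{19}{16},\infty).
\end{align*}
Write $(p,r)=(e^{(1)},e^{(2)})$. We use seven \emph{gates} $G(p,r)$:
\begin{align*}
\textsf{down}&:(p/2,\,0), & \textsf{up}&:(2p,\,2r),\\
\textsf{copy}&:(p,\,r+p), & \textsf{shift}&:(p,\,\Lambda(r)),\\
\textsf{add}_\pm&:(p+\tfrac14\theta(\pm r),\,0), & \textsf{test}&:(\Theta(p),\,0).
\end{align*}
The $j$-th gate has the station $\bar x=(80,10j,50,\dots,50)$. There we set $h(\bar x+e)=(G(p,r),0,\dots,0)$ for $|e|\le3$. On $\{x^{(1)}\le51\}$ we set $h(x)=(x^{(1)},-x^{(1)},0,\dots,0)$. Join these pieces with smooth cutoffs.

By \eqref{eq:dev}, a visit to a gate station applies that gate. A visit to a point in $\{x^{(1)}\le50\}$ with small deviation applies $(p,r)\mapsto(p,-p)$. In both cases $f(x_t)$ is added to $p$, and a disturbance is added to every coordinate. Coordinates $3,\dots,n$ of the deviation never exceed $\eps$.

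\emph{Step 2: the memory.} Let $\db=2^{-M-12}$ with $M$ a large integer, and let $\eps\le\db/2$. Take zero outputs on a grid whose spacing is a small multiple of $\db$. By Lemma~\ref{lem:flat}, every $f\in\Fs_\eps$ satisfies
\begin{equation}\label{eq:flat}
|f|\le2\db,\qquad|\nabla f|=O(\db^{\,\alpha})\quad\text{on }\Omega .
\end{equation}
So each step perturbs $p$ by at most $3\db$ and $r$ by at most $\eps$.

Suppose we have nodes $c_1,\dots,c_m$ in $\{x^{(1)}\le50\}$, at distance at least $2^{14}\db$ from $\partial\Omega$, and positive integers $J_0,J_1$ with sum $J$, such that
\begin{itemize}
\item[(A)] any values in $[-2^{-M-J_0},2^{-M-J_0}]$ at the nodes are taken by some $f\in\Fs_0$;
\item[(B)] $16^J(\eps/\db+\db^{\,\alpha})$ is below a sufficiently small constant.
\end{itemize}
These are supplied in Step 5. For $1\le i\le m$ and $0\le j<J_1$, define the \emph{bit}
\[
\beta_{ij}(f)=\Lambda^{J_0+j}\big(2^Mf(c_i)\big),
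\]
where the power denotes iteration.

The image of $[-a,a]$ under $\Lambda$ contains $[-a',a']$ with $a'=\min(2a,1)$. Hence $\Lambda^{J_0}$ maps $[-2^{-J_0},2^{-J_0}]$ onto $[-1,1]$. Also, $\Lambda$ maps each of $[\frac12,1]$ and $[-1,-\frac12]$ onto $[-1,1]$. Choosing preimages backward and using (A), we see that every pattern of signs of the $mJ_1$ bits is realized by some $f\in\Fs_0$ with all $|\beta_{ij}(f)|\ge\frac12$.

\emph{Step 3: reading a bit.} Let $f\in\Fs_\eps$ and the disturbances be arbitrary, and start with $|p|,|r|\le2$. Visit, in this order,
\[
\textsf{down}\ (M\text{ times}),\quad c_i,\quad\textsf{copy},\quad\textsf{up}\ (M\text{ times}).
\]
After the \textsf{down} gates, the first coordinate $p'$ satisfies $|p'-2^{-M}p|\le6\db$. The state $x$ at the next station is therefore within $2^{14}\db$ of $c_i$. By \eqref{eq:flat}, $f(x)=f(c_i)+O(\db^{\,1+\alpha})$.

That visit produces $(p'+f(x),-p')$, up to $\eps$ in each coordinate. The \textsf{copy} gate cancels $p'$ and leaves $|r-f(x)|\le3\eps$. After the \textsf{up} gates,
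\[
|r-2^Mf(c_i)|\le2^M\big(4\eps+O(\db^{\,1+\alpha})\big)=O(\eps/\db+\db^{\,\alpha}).
\]
At that time $p$ differs from its initial value by at most $2^M(6+3+3+3)\db=15\cdot2^{-12}$.

Now apply \textsf{shift} $J_0+j$ times. Since $\Lambda$ is $16$-Lipschitz, (B) gives
\begin{equation}\label{eq:read}
|r-\beta_{ij}(f)|\le\tfrac18 .
\end{equation}
Finally apply $\textsf{add}_+$ or $\textsf{add}_-$. Condition (B) implies $J=O(M)$, so these last steps perturb $p$ by at most $3\db(J+1)\le2^{-12}$.

Altogether, $p$ has increased by a number in $[0,\frac14]$, up to an error of $2^{-8}$. By \eqref{eq:read}, this number is $0$ if $\pm\beta_{ij}(f)\le0$, and it is $\frac14$ if $\pm\beta_{ij}(f)\ge\frac12$.

\emph{Step 4: checking a formula.} Take a 3-SAT formula with at most $mJ_1$ variables, and identify its variables with bits. Start from $e_0=\mathbf e_1$. For each clause, perform Step 3 for its three literals with the corresponding signs, and then apply \textsf{test}. End at any station $x^\circ$, and let $v=\mathbf e_1$. The horizon is $O(M)$ times the number of clauses.

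Call the value $\Theta(p)\in[0,1]$ produced by a test the \emph{flag}, the initial flag being $1$. At the next test, $p$ equals the previous flag plus the three increments, up to $3\cdot2^{-8}+3\db<\frac1{16}$. In particular $|p|,|r|\le2$ at all times. So the trajectory stays in $\Omega$ and all gates act as described.

Suppose the formula is satisfiable. Choose $f\in\Fs_0$ whose bits encode a satisfying assignment with margin $\frac12$. By induction, $p\ge1+\frac14-\frac1{16}$ at every test, so every flag is $1$. Hence $\U_T^0\ge v^\top x^\circ+1-3\db$.

Suppose it is unsatisfiable, and take any $f\in\Fs_\eps$ and any disturbances. Declare a variable true if its bit $\beta_{ij}(f)$ is positive. This assignment depends on $f$ alone, and it violates some clause. All three increments of that clause vanish, so $p\le\frac{17}{16}$ at its test and the flag becomes $0$. At every later test $p\le\frac34+\frac1{16}$, so the flag remains $0$. Hence $|x_T-x^\circ|\le3\db$. In the original units, these are the two cases in the theorem.

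\emph{Step 5: counting the bits.} For the Mat\'ern kernel, take $J_0=12$, $J_1=1$, and $\eps$ a small constant multiple of $\db$. Then (B) holds for large $M$. Let the nodes form a grid of spacing $2\rho$ in $[10,40]^n$, so that $m\asymp\rho^{-n}$. Apply Lemma~\ref{lem:store}(a) with $a=\db$, $0\le\psi\le1$ and $\psi(0)=1$. The resulting functions are bounded by $\db$ and have norm $O(\db\rho^{-s})$. So (A) holds if $\rho$ is a large multiple of $\db^{\,1/s}$. Then $mJ_1\asymp\eps^{-n/s}=E(\eps)$.

For the SE kernel, use $\alpha=\frac12$ and take $\eps=\db^{\,2}$ and $J_0=J_1=\lfloor M/20\rfloor$. The quantity in (B) is $O(2^{-M/10})$. Apply Lemma~\ref{lem:store}(b) in $[10,40]^n$ with $a=2^{12-J_0}\db$. If $q$ is a small multiple of $M/\log M$, the interpolants have norm and supremum at most $\db$, so (A) holds. Then $mJ_1=q^nJ_1\asymp M^{n+1}/(\log M)^n\asymp E(\eps)$.

Given a formula with $V$ variables and $O(V^3)$ clauses, choose the least admissible $M$ with $mJ_1\ge V$. Then $E(\eps)\le K_3V$ for a constant $K_3$. The instance has size $S=\poly(V,1/\eps)=2^{o(V)}$, and it is constructed in time $\poly(S)$. An algorithm with running time $\poly(S)2^{cE(\eps)}$ would decide the formula in time $2^{(cK_3+o(1))V}$. For small $c$, this contradicts ETH. \hfill$\square$

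\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

For the upper bound, use the proof of Theorem~\ref{thm:main}(i). The advice contains a minimal net and the values of $k$ on a sufficiently fine grid.

For the lower bound we reuse Steps 1--4 above. A difference quotient gives $|\nabla f|=O(\sup|f|/\rho+\rho^{\alpha_0})$ for $f\in\mathcal B$ and small $\rho$. So \eqref{eq:flat} holds with $\alpha=\alpha_0/(1+\alpha_0)$. It remains to find the nodes.

Let $P(\mathcal G,\delta)$ be the largest size of a subset of $\mathcal G$ whose mutual uniform distances exceed $\delta$. Put $\mathcal G_\delta=\{g\in\mathcal B:\sup|g|\le\delta\}$. If $f,f'\in\mathcal B$ are within $2\delta$, then $(f-f')/2\in\mathcal G_\delta$. Hence
\[
P(\mathcal B,\delta)\le P(\mathcal B,2\delta)\,P(\mathcal G_\delta,\delta/2).
\]
Let $\delta_0$ be a small power of two, and multiply these inequalities over the $O(\log1/\delta_0)$ relevant dyadic scales. We obtain a power of two $\db\ge\delta_0$ with
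\[
\log P(\mathcal G_{\db},\db/2)\ge\delta_0^{-\kappa+o(1)}.
\]
Necessarily $\db\to0$ as $\delta_0\to0$. The members of $\mathcal G_{\db}\subset\Fs_0$ thus have gradients $o(1)$. So the packing remains $\db/3$-separated on a grid of $O(\db^{\,-n})$ points that keeps distance $2^{14}\db$ from $\partial\Omega$.

A class \emph{shatters} points $c_i$ with margin $a$ if there are levels $t_i$ such that, for each sign vector $\varsigma$, some member $g_\varsigma$ satisfies $\varsigma_i(g_\varsigma(c_i)-t_i)\ge a$ for all $i$. We use the following consequence of \cite[Lemma~3.5]{abch}. Fix $\eta\in(0,1)$. If a class of $[0,1]$-valued functions on $D\ge2$ points shatters at most $m$ points with margin $\eta/4$, then its uniform entropy at scale $\eta$ is $O((m+1)\log^2D)$.

Apply this to $\mathcal G_{\db}$ after rescaling. We find $m\ge\delta_0^{-\kappa+o(1)}$ grid points that are shattered with a margin $a\asymp\db$. By symmetry and convexity, $(g_\varsigma-g_{-\varsigma})/2\in\mathcal G_{\db}$, so the levels can be taken to be zero. The convex set of value vectors at these points then has support function at least $a\|\cdot\|_1$. It therefore contains $[-a,a]^m$.

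At least half of the points lie on one side of $x^{(1)}=50$. Accordingly, use the plant of Step 1 or a second plant in which the linear region and the gates exchange sides. Then (A) and (B) hold with a constant $J_0$, with $J_1=1$, and with $\eps\asymp\db$.

Suppose both plants admitted an exponent $\kappa'<\kappa$. Fix $\kappa''\in(\max(\kappa',0),\kappa)$, and for $V$ variables choose $\delta_0\asymp V^{-1/\kappa''}$. For large $V$ there are at least $V$ nodes, which we supply as advice. Then 3-SAT has circuits of size $2^{o(V)}$, contrary to non-uniform ETH. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

Take a multigraph with at most $m$ vertices and $m$ edges, $m$ large, and let $\mathrm{mc}$ be the size of its maximum cut. We use the observation from \cite{source} that repeated samples narrow the envelope. For $0\le\tau\le\db$, the two outputs $\pm(\db-\tau)$ at a point $z$ impose exactly $|f(z)|\le\tau$ in $\Fs_0$, and $|f(z)|\le\tau+\eps$ in $\Fs_\eps$. Parameters given as powers of $W$ are rounded up to powers of two.

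\emph{(i) Parameters and data.} Put $\beta=\frac12\min(\gamma,1/\nu)$, $d=1/(20m)$ and $W=m^{-K}$. Let $\db=W/4$ and
\[
a=W^{1+\beta},\quad\sigma=W^{\alpha+\alpha\beta/2},\quad\eps=W^{1+\alpha+\gamma},\quad\rho=\db/\sigma .
\]
For a large integer $K=K(\nu,\gamma)$ and $m\to\infty$,
\begin{gather}
m\eps+ma^{1+\alpha}+m^2\sigma^2a=o(\sigma a),\label{eq:p1}\\
a=o(W),\quad a=o(\rho),\quad\rho+a^{1/\nu}=o(d),\label{eq:p2}\\
\sqrt m\,\big(ad^{-\nu}+\db\rho^{-\nu}\big)=o(1).\label{eq:p3}
\end{gather}
Indeed, each ratio involved is a positive power of $W$ times a fixed power of $m$. For example, $a^\alpha/\sigma\asymp W^{\alpha\beta/2}$ and $\db\rho^{-\nu}\asymp W^{\nu\alpha\beta/2}$.

Place one station $c_i$ for each vertex, one station for each edge, and one idle station. Keep them $4d$ apart and $2d$ away from $\partial\Omega$. Within distance $d$ of a vertex station, let $\tau=a$. Within distance $d$ of an edge station $c$, let
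\[
\tau(x)=\min\{\sigma|x^{(1)}-c^{(1)}|,\ \db\}.
\]
Elsewhere let $\tau=0$. Impose $|f|\le\tau$ on a grid of spacing $\eps$.

Every $f\in\Fs_\eps$ then satisfies $|f|\le W/2$ on $\Omega$, and $|f|\le\tau+O(\eps)$ within $d/2$ of each station. By Lemma~\ref{lem:flat} and \eqref{eq:p2}, $|\nabla f|=O(a^\alpha)$ within $d/2$ of each vertex station.

\emph{The inputs.} For each edge $\{i,j\}$, perform a round of six visits:
\[
c_i,\quad c_j,\quad\text{edge station},\quad c_i,\quad c_j,\quad\text{idle station}.
\]
Start with $e_0=0$ and finish with one more idle step, so that $T$ is odd. Let $v=\mathbf e_1$ and $\xi_t=(-1)^{t+1}e_t^{(1)}$. Then $\xi_T=v^\top e_T$, and \eqref{eq:flip} gives
\[
\xi_{t+1}=\xi_t+(-1)^t\big(f(x_t)+w_t^{(1)}\big).
\]
The other coordinates of $e_t$ are at most $T\eps=o(a)$.

\emph{Upper estimate.} Let $f\in\Fs_\eps$ and $\Delta_{ij}=f(c_i)-f(c_j)$. Consider a round that begins with $|\xi|\le a$. Step by step, the deviation stays below $4a$. Each vertex visit thus returns the value at its station up to $O(a^{1+\alpha})$.

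The first two steps add $\Delta_{ij}$ to $\xi$, and the fourth and fifth subtract it. The third step adds a number of modulus at most $\sigma|\xi+\Delta_{ij}|$, and the sixth adds nothing. All of this holds up to $O(a^{1+\alpha}+\eps)$. So the round changes $\xi$ by at most
\[
\sigma|\Delta_{ij}|+\sigma|\xi|+O(a^{1+\alpha}+\eps)\le4\sigma a .
\]
By induction, $|\xi|\le4m\sigma a\le a$ between rounds. As $8a\le W$, the instance is $W$-thin. Summing over the rounds and using \eqref{eq:p1},
\[
\xi_T\le\sigma\sum_{\{i,j\}}|\Delta_{ij}|+o(\sigma a)\le2\sigma a\,\mathrm{mc}+o(\sigma a).
\]
The last step holds because $|f(c_i)|\le a+O(\eps)$, and a convex function on a cube is maximized at a vertex.

\emph{Lower estimate.} Fix $\chi\in C_c^\infty((-1,1)^n)$ with $0\le\chi\le1$ and $\chi=1$ near $0$. At each vertex station put the bump $\pm a\chi((x-c_i)/d)$, with signs given by a maximum cut. At the station $c$ of each cut edge put
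\[
-\operatorname{sign}(\Delta_{ij})\,\sigma\,(x^{(1)}-c^{(1)})\,\chi\big((x-c)/\rho\big).
\]
Their sum $f$ satisfies $|f|\le\tau$. By Lemma~\ref{lem:store}(a) and \eqref{eq:p3}, it has norm $o(1)$, so $f\in\Fs_0$.

At an edge station, $e^{(1)}_t=-\xi_t$. Without disturbances, a cut edge therefore adds at least $2\sigma a-\sigma|\xi|$ to $\xi$, and any other edge adds zero. Hence $\xi_T\ge2\sigma a\,\mathrm{mc}-o(\sigma a)$.

Every $\eps$-optimal bound $U$ thus satisfies $(U-v^\top\bar x_T)/(2\sigma a)=\mathrm{mc}+o(1)$. The instance has size polynomial in $m$, which proves (i).

\emph{(ii)} Use the units $\Omega=[0,100]^n$. Converting back preserves the inequality $\eps\ge W^{2+\gamma}$. Let $h(x)=(-x^{(1)},x^{(2)},0,\dots,0)$ on $\{x^{(1)}\le51\}$. Outside this region, place one station $c^\circ$ with the gate $(p,r)\mapsto(0,r+p^2)$. Put
\[
W=2^{-L},\quad\db=W/4,\quad a=W^{1+\gamma/4},\quad\eps=W^{2+\gamma}.
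\]
Assign the vertices to nodes $c_i$ of a $q^n$-grid in $[10,40]^n$, where $q=\lceil m^{1/n}\rceil$. Let $L$ be a large multiple of $q\log q$, depending on $\gamma$.

Take zero outputs on a grid of spacing $\eps$. In addition, impose $|f(c_i)|\le a$ and $f(c^\circ)=0$ by repeated samples. By Lemma~\ref{lem:store}(b), all values $f(c_i)=\pm a$ occur in $\Fs_0$. By Lemma~\ref{lem:flat}, every $f\in\Fs_\eps$ satisfies $|f|\le W/2$ and $|\nabla f|=O(W^{1/2})$.

Start with $e_0=0$, and for each edge visit $c_i$, $c_j$, $c^\circ$. Since $m$ is polylogarithmic in $1/W$, induction shows that $p=O(a)$ and $r=O(ma^2)=o(a)$ throughout. So the instance is $W$-thin. Each round begins with $p=O(aW^{1/2}+\eps)$. It reaches $c^\circ$ with $p=f(c_j)-f(c_i)$, up to an error of the same order. Therefore
\[
e_T^{(2)}=\sum_{\{i,j\}}\big(f(c_i)-f(c_j)\big)^2+o(a^2).
\]
The maximum of the sum is $4a^2\,\mathrm{mc}+o(a^2)$ over both $\Fs_0$ and $\Fs_\eps$. An $\eps$-optimal bound for $v=\mathbf e_2$ thus determines $\mathrm{mc}$. The instance has size $2^{O(m^{1/n}\log m)}$, which is $2^{o(m)}$ for $n\ge2$. A polynomial-time algorithm would contradict ETH. \hfill$\square$

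\begin{thebibliography}{99}

\bibitem{source} P. Scharnhorst, E. T. Maddalena, Y. Jiang, and C. N. Jones, ``Robust uncertainty bounds in reproducing kernel Hilbert spaces: A convex optimization approach,'' arXiv:2104.09582, 2021.

\bibitem{lahr1} A. Lahr, J. K\"ohler, A. Scampicchio, and M. N. Zeilinger, ``Optimal kernel regression bounds under energy-bounded noise,'' arXiv:2505.22235, 2025.

\bibitem{lahr2} A. Lahr, A. Scampicchio, J. K\"ohler, and M. N. Zeilinger, ``Optimal uncertainty bounds for multivariate kernel regression under bounded noise: A Gaussian process-based dual function,'' arXiv:2603.16481, 2026.

\bibitem{koller} T. Koller, F. Berkenkamp, M. Turchetta, and A. Krause, ``Learning-based model predictive control for safe exploration,'' in \emph{Proc. IEEE CDC}, 2018.

\bibitem{kpc} E. T. Maddalena, P. Scharnhorst, Y. Jiang, and C. N. Jones, ``KPC: Learning-based model predictive control with deterministic guarantees,'' in \emph{Proc. L4DC}, 2021.

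\bibitem{hewing} L. Hewing, E. Arcari, L. P. Fr\"ohlich, and M. N. Zeilinger, ``On simulation and trajectory prediction with Gaussian process dynamics,'' in \emph{Proc. L4DC}, 2020.

\bibitem{prajapat} M. Prajapat, J. K\"ohler, A. Lahr, A. Krause, and M. N. Zeilinger, ``Finite-sample-based reachability for safe control with Gaussian process dynamics,'' arXiv:2505.07594, 2025.

\bibitem{poljak} S. Poljak and J. Rohn, ``Checking robust nonsingularity is NP-hard,'' \emph{Math. Control Signals Syst.}, vol. 6, 1993.

\bibitem{blondel} V. D. Blondel and J. N. Tsitsiklis, ``A survey of computational complexity results in systems and control,'' \emph{Automatica}, vol. 36, 2000.

\bibitem{wiesemann} W. Wiesemann, D. Kuhn, and B. Rustem, ``Robust Markov decision processes,'' \emph{Math. Oper. Res.}, vol. 38, 2013.

\bibitem{wendland} H. Wendland, \emph{Scattered Data Approximation}. Cambridge Univ. Press, 2004.

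\bibitem{shs} I. Steinwart, D. Hush, and C. Scovel, ``An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.

\bibitem{birman} M. S. Birman and M. Z. Solomjak, ``Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$,'' \emph{Math. USSR-Sbornik}, vol. 2, 1967.

\bibitem{kuhn} T. K\"uhn, ``Covering numbers of Gaussian reproducing kernel Hilbert spaces,'' \emph{J. Complexity}, vol. 27, 2011.

\bibitem{ipz} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol. 63, 2001.

\bibitem{papa} C. H. Papadimitriou, \emph{Computational Complexity}. Addison-Wesley, 1994.

\bibitem{asarin} E. Asarin and A. Bouajjani, ``Perturbed Turing machines and hybrid systems,'' in \emph{Proc. LICS}, 2001.

\bibitem{gao} S. Gao, J. Avigad, and E. M. Clarke, ``Delta-decidability over the reals,'' in \emph{Proc. LICS}, 2012.

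\bibitem{althoff} M. Althoff, O. Stursberg, and M. Buss, ``Reachability analysis of nonlinear systems with uncertain parameters using conservative linearization,'' in \emph{Proc. IEEE CDC}, 2008.

\bibitem{kuelbs} J. Kuelbs and W. V. Li, ``Metric entropy and the small ball problem for Gaussian measures,'' \emph{J. Funct. Anal.}, vol. 116, 1993.

\bibitem{birge} L. Birg\'e and P. Massart, ``An adaptive compression algorithm in Besov spaces,'' \emph{Constr. Approx.}, vol. 16, 2000.

\bibitem{meyer} Y. Meyer, \emph{Wavelets and Operators}. Cambridge Univ. Press, 1992.

\bibitem{moore} C. Moore, ``Unpredictability and undecidability in dynamical systems,'' \emph{Phys. Rev. Lett.}, vol. 64, 1990.

\bibitem{abch} N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, ``Scale-sensitive dimensions, uniform convergence, and learnability,'' \emph{J. ACM}, vol. 44, 1997.

\end{thebibliography}

\end{document}
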